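# Minimax rates for asymmetric prediction bands with a symmetry penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel sum-of-squares prediction bands minimize mean width subject to covering the whole training sample. Allain, Da Veiga and Staber observed that a band intermediate between symmetric and asymmetric can beat both, even under symmetric noise. We determine how large this advantage can be. For bounded noise, a rough center and a smoother width, we find the minimax rates for the band and for its width. They hold in every dimension, for all smoothness and tail exponents, with no logarithmic gap. When the tail exponents are equal, the width can be learned polynomially faster than either edge. A convex 100% coverage problem attains this rate without knowing the noise, while its symmetric and fully asymmetric versions do not. When the exponents differ, coupling the edges improves the band itself by a power of the sample size.

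## 1. Introduction

**Motivation: bands around a biased predictor.** A band around a point prediction must absorb both the noise and the bias of the predictor. A symmetric band pays for the bias with extra width. A fully asymmetric band estimates the same bias twice, once on each side.

Allain et al. (2026) interpolate between these two models with a symmetry penalty. Their experiments favor an intermediate model, and they propose joint learning of the mean as future work. This raises three questions:

- Does coupling the two sides improve the rate of convergence?
- What is the best rate that any method can achieve?
- Does a convex problem with 100% coverage constraints achieve it?

### 1.1 Conformal prediction

Given a predictor $\widehat m$ and functions $f_{\rm low},f_{\rm up}$, consider the score
$$\max\big(\widehat m(X)-f_{\rm low}(X)-Y,\ Y-\widehat m(X)-f_{\rm up}(X)\big).$$
Split conformal prediction moves both edges by a quantile of this score, computed on a calibration set (Papadopoulos et al. 2002; Romano et al. 2019). Marginal coverage then holds for any learned pair. Calibration adjusts only one number, so the shape of the band comes from the learning step. We study that step.

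### 1.2 Kernel sum-of-squares

A kernel sum-of-squares (kSoS) function has the form $\phi(x)^\top\mathcal A\phi(x)$, where $\phi$ is a feature map and $\mathcal A\succeq0$ (Marteau-Ferey et al. 2020). Liang (2022) used such functions with 100% coverage constraints. Fan et al. (2023) minimized mean width, and Allain et al. (2025, 2026) developed scalable symmetric and asymmetric versions. To our knowledge, minimax rates for the width in the presence of a rougher center were not known.

### 1.3 Known rates

**One edge.** A $\beta$-smooth support boundary with tail exponent $a$ is estimated at rate $n^{-\beta/(a\beta+d)}$. See Härdle et al. (1995), Hall and Van Keilegom (2009) and Jirak et al. (2014), and Müller and Wefelmeyer (2010) for symmetric errors. Subtracting two such estimates gives this rate for the width. Reiß and Selk (2017) estimate integrals of a boundary faster, under a prescribed expansion of the noise law at its endpoint. We assume only the order of the tail.

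**Variances.** The effect of a rough mean on variance estimation was studied by Wang et al. (2008). Robins et al. (2008) and Shen et al. (2020) exploit the close pairs of a random design. We borrow that idea. We also recall close pairs being combined with a coarse local polynomial in recent work on variances, and claim no priority for that device.

## 2. The learning problem

### 2.1 From scores to oracle bands

Treat $\widehat m$ as fixed, for example trained on separate data. We observe $n$ independent copies of $(X,R)$, where $X\in[0,1]^d$ and $R=Y-\widehat m(X)$.

The *oracle band* $[l(x),u(x)]$ is the smallest interval containing $R$ almost surely given $X=x$. Its *center* and *width* are
$$\mu=(u+l)/2,\qquad w=u-l.$$
Under symmetric noise, $\mu$ is the bias of $\widehat m$. Taking $\widehat m=0$ then amounts to learning the mean jointly with the band.

Let $\|\cdot\|_\beta$ be the usual Hölder norm, with derivatives up to order $\lceil\beta\rceil-1$. We write $\|\cdot\|_{L^1}$ for the integral norm. Smoothness $\gamma=\infty$ means that the function is constant, and its norm is then its absolute value.

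**Assumption 1.** Fix $0<\beta<\gamma\le\infty$, $0<a\le b$, $L>0$ and $c_0\in(0,1)$.

1. The density of $X$ lies between $c_0$ and $1/c_0$.
2. $\|\mu\|_\beta\le L$ and $\|w\|_\gamma\le L$.
3. The depths $D^-=R-l(X)$ and $D^+=u(X)-R$ satisfy, for $0<t\le1$,
$$c_0t^a\le\mathbb P(D^-\le t\mid X)\le t^a/c_0,\qquad c_0t^b\le\mathbb P(D^+\le t\mid X)\le t^b/c_0.$$

Call this class $\mathcal P$. The noise law may depend on $x$. The order $a\le b$ is only a choice of sign. Symmetric noise has $a=b$, and a density bounded above and below near both edges has $a=b=1$.

### 2.2 Minimax rates

Put
$$\kappa=\min(\beta,1),\qquad \nu=a+d/\kappa,\qquad e_n=n^{-\beta/(a\beta+d)}.$$
Define $r_n$ by
$$n\,r_n^{\,b+d/\gamma}\min(1,r_n/e_n)^\nu=1.\tag{1}$$
Explicitly,
$$r_n=\max\Big\{n^{-1/(b+d/\gamma)},\ \big(e_n^\nu/n\big)^{1/(b+d/\gamma+\nu)}\Big\}.$$

**Theorem 1 (Minimax rates).** If $c_0$ is small enough in terms of $a,b,\beta,d$, then, as $n\to\infty$,
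$$\inf_{\widehat w}\sup_{\mathcal P}\mathbb E\|\widehat w-w\|_{L^1}\asymp r_n,$$
$$\inf_{\widehat l,\widehat u}\sup_{\mathcal P}\mathbb E\big(\|\widehat l-l\|_{L^1}+\|\widehat u-u\|_{L^1}\big)\asymp\max(e_n,r_n).$$
The upper bounds hold for every $c_0$. The lower bounds hold with a known uniform design. If $a=b<2$, they hold with exactly symmetric noise. If in addition $\gamma=\infty$, the noise can be taken independent of $X$.

When $a=b$, the rate is $r_n=e_n^{\,p}$ with
$$p=\frac{2a+d/\kappa+d/\beta}{2a+d/\kappa+d/\gamma}>1.$$
The distance between the edges is therefore easier to learn than their position.

**Elements of proof.** The full proofs are in Appendices A and B.

1. **Close pairs.** Data near the lower edge determine its height to order $e_n$ at the spatial scale $h=e_n^{1/\beta}$. They determine its increments to order $r<e_n$ over distances $h(r/e_n)^{1/\kappa}$. Two observations this close, within $r$ of opposite edges, reveal the width to order $r$. Equation (1) asks for one such pair in each cube of side $r^{1/\gamma}$.
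2. **Hiding the edge.** We build noise laws with different endpoints and equal low-order moments. A random center smooths out their difference. This is related to endpoint deconvolution (Goldenshluger and Tsybakov 2004), but here the smoothing is shared between observations and partly revealed by them.
3. **Replacing one observation at a time.** Lindeberg's replacement method reduces the lower bound to the probability that the other observations nearly determine the center at one point. We bound this probability with the exponent $\nu$, without logarithmic loss.

### 2.3 A convex problem that attains the rates

For a pair $(f_{\rm low},f_{\rm up})$, write $\widehat w=f_{\rm low}+f_{\rm up}$ and $\widehat\mu=(f_{\rm up}-f_{\rm low})/2$. Consider
$$\inf\ \frac1n\sum_{i=1}^n\widehat w(X_i)+\Omega(\widehat\mu,\widehat w)\quad\text{s.t.}\quad -f_{\rm low}(X_i)\le R_i\le f_{\rm up}(X_i),\ i\in[n].\tag{2}$$
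We use either of two penalties:

- **Hard penalty:** $\Omega=0$ if $\|\widehat\mu\|_\beta\le\Lambda$ and $\|\widehat w\|_\gamma\le\Lambda$, and $\Omega=+\infty$ otherwise.
- **Soft penalty:** $\Omega=\lambda\,(\|\widehat\mu\|_\beta+\|\widehat w\|_\gamma)$.

The term in $\widehat\mu$ is the symmetry penalty. A *solution* means a feasible pair within $\exp(-n)$ of the infimum.

**Theorem 2 (Optimality of 100% coverage).** Let $a=b$. Use the hard penalty with $\Lambda\ge\Lambda_0(L,\beta,\gamma,d)$, or the soft penalty with $\lambda=\lambda_0r_n$ for a large enough constant $\lambda_0$. Every measurable solution of (2) satisfies, uniformly over $\mathcal P$,
$$\mathbb E\|\widehat w-w\|_{L^1}\lesssim r_n,\qquad \mathbb E\|\widehat\mu-\mu\|_{L^1}\lesssim e_n.$$
If $l\le0\le u$, the same holds when both functions are restricted to be kSoS, for any kernels whose RKHSs contain the smooth functions, such as Matérn kernels.

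The hard penalty uses neither the tail exponent nor the design density, so it adapts to both.

### 2.4 Impact of the penalty

**Theorem 3 (Three suboptimal alternatives).**

1. **Symmetric bands.** Let $a=b$. Estimate the center by any method on an independent sample of size $n$. Then choose any width with $\|\widehat w\|_\gamma\le\Lambda$ whose symmetric band covers the training sample. Then $\sup_{\mathcal P}\mathbb E\|\widehat w-w\|_{L^1}\gtrsim e_n$, for $c_0$ as in Theorem 1.
2. **Fully asymmetric bands.** Minimize the empirical means of $f_{\rm low}$ and $f_{\rm up}$ separately under the coverage constraints. Use $\beta$-Hölder balls of a fixed radius at least $1+\max(\|l\|_\beta,\|u\|_\beta)$. For every law in $\mathcal P$,
$$\mathbb E\|\widehat w-w\|_{L^1}\gtrsim n^{-\beta/(b\beta+d)}.$$
3. **Center in an RKHS ball.** Let $a=b$, and let $\beta$ be an integer with $d/2<\beta<d$. In the hard penalty with $\Lambda\ge L$, replace $\|\widehat\mu\|_\beta$ by the Sobolev norm $\|\widehat\mu\|_{H^\beta}$, and minimize over all pairs. For every law in $\mathcal P$ with $\mu=0$, $\mathbb E\|\widehat w-w\|_{L^1}\gtrsim e_n$.

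The proof is in Appendix C. The first two statements show that an intermediate model can beat both extremes by a power of $n$. The third shows that the choice of norm matters. Since $H^\beta$ is a Matérn RKHS, learning the mean under a global RKHS constraint can lose the whole gain.

## 3. Analytical examples

Consider $Y=m(X)+\varepsilon$, with $m$ of smoothness $\beta$ and independent symmetric noise with $a=b=1$. The minimax rate for the length of the noise support is
$$n^{-2\beta/(2\beta+d)}\quad(\beta\le1),\qquad n^{-(\beta+\frac d{d+2})/(\beta+d)}\quad(\beta\ge1).$$

The table lists exponents $s$ in rates $n^{-s}$. The column for separate fits is the best that Theorem 3 allows them, for the band or its width.

| $d$ | $\beta$ | $\gamma$ | $(a,b)$ | Separate fits | Minimax band | Minimax width |
|---|---|---|---|---|---|---|
| 1 | 1 | $\infty$ | (1, 1) | 1/2 | 1/2 | 2/3 |
| 1 | 2 | $\infty$ | (1, 1) | 2/3 | 2/3 | 7/9 |
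| 2 | 1 | 4 | (1, 1) | 1/3 | 1/3 | 4/9 |
| 1 | 1 | $\infty$ | (1, 2) | 1/3 | 1/2 | 1/2 |
| 2 | 1 | $\infty$ | (1, 2) | 1/4 | 1/3 | 2/5 |

## 4. Conclusion

**Contributions.**

- We found the minimax rates for the oracle band and its width throughout Assumption 1.
- With equal tail exponents, coupling improves the width but cannot improve the rate for the edges. One convex problem is optimal for both.
- With unequal exponents, coupling also improves the band.

**Future work.** Our results concern bounded noise and known smoothness. When $a<b$, our optimal estimator has two steps and uses the tail exponents. Our penalties are Hölder norms, and we do not prove optimality for the operator or training set penalties of Allain et al. (2026). Full adaptation, and rates for those two penalties, remain open here.

## 5. References and appendix

- Allain, L., Da Veiga, S. and Staber, B. (2025). Scalable and adaptive prediction bands with kernel sum-of-squares. arXiv:2505.21039.
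- Allain, L., Da Veiga, S. and Staber, B. (2026). Asymmetric conformal prediction with penalized kernel sum-of-squares. ICML, arXiv:2601.22834; talk at Curves and Surfaces.
- Fan, J., Ge, J. and Mukherjee, D. (2023). UTOPIA: universally trainable optimal prediction intervals aggregation. Preprint.
- Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.* 68.
- Hall, P., Park, B. and Stern, S. (1998). On polynomial estimators of frontiers and boundaries. *J. Multivariate Anal.* 66.
- Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli* 15.
- Härdle, W., Park, B. and Tsybakov, A. (1995). Estimation of non-sharp support boundaries. *J. Multivariate Anal.* 55.
- Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42.
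- Liang, T. (2022). Universal prediction band via semi-definite programming. *J. R. Stat. Soc. B* 84.
- Marteau-Ferey, U., Bach, F. and Rudi, A. (2020). Non-parametric models for non-negative functions. NeurIPS.
- Müller, U. and Wefelmeyer, W. (2010). Estimation in nonparametric regression with non-regular errors. *Comm. Statist. Theory Methods* 39.
- Papadopoulos, H., Proedrou, K., Vovk, V. and Gammerman, A. (2002). Inductive confidence machines for regression. ECML.
- Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli* 23.
- Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
- Romano, Y., Patterson, E. and Candès, E. (2019). Conformalized quantile regression. NeurIPS.
- Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.
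- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wang, L., Brown, L., Cai, T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.

### Notation

Throughout, $n$ is large and $c,C$ are positive constants independent of $n$ and of the law in $\mathcal P$. On $\mathbb R^d$, $|\cdot|$ is the maximum norm. We write $P_n$ for the empirical mean over the design and ${\rm av}_Q$ for the Lebesgue mean over $Q$.

An event is *negligible* if its probability is at most $C\exp(-n^c)$. Polynomially many such events can be discarded when the loss is polynomially bounded.

Put $e=e_n$. Choose dyadic numbers $h\asymp e^{1/\beta}$ and $H\asymp r_n^{1/\gamma}$, with $H=1$ if $\gamma=\infty$. Dyadic cubes of side $h$ are *cells*, and those of side $H$ are *windows*. We have
$$nh^de^a\asymp1,\qquad nH^dr_n^b\min(1,r_n/e)^\nu\asymp1.\tag{3}$$
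Since $H\gtrsim n^{-1/(a\gamma+d)}$, the ratio $H/h$ grows as a power of $n$.

Fix a smooth $\chi$ with values in $[0,1]$, supported in $[-1,1]^d$ and equal to one on $[-\frac12,\frac12]^d$. Let $\chi_Q$ be its rescaled copy supported in a cube $Q$.

### A. Upper bounds

In this appendix $r=r_n$. If $r<e$, then $r/e$ is a negative power of $n$. In that case choose a dyadic $\delta\asymp h(r/e)^{1/\kappa}$, and call the dyadic cubes of side $\delta$ *sites*. By (3),
$$n\delta^dr^a\asymp(r/e)^\nu,\qquad n^2H^d\delta^dr^{a+b}\asymp1.\tag{4}$$

#### A.1 Polynomial inequalities

All polynomials in this appendix have bounded degree. Fix $\eta=c_0^2/64$. Cut each cube into $M^d$ equal *pieces*, where $M$ is a large fixed power of two.

**Lemma 4.** Suppose $f$ is uniformly within $\rho$ of a polynomial on a cube $Q$, and let $\tau\ge0$.

(a) We have $\sup_Q|f|\le C({\rm av}_Q|f|+\rho)$. The oscillation of $f$ on each piece is at most $\eta\,{\rm av}_Q|f|+3\rho$.

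(b) If $f\ge-\tau$ somewhere in each piece, then
$$\sup_Qf_-\le\tau+3\rho+\eta\,{\rm av}_Q|f|.$$
If also ${\rm av}_Qf\le\tau$, or $f\le\tau$ somewhere in each piece, then $\sup_Q|f|\le C(\tau+\rho)$.

(c) Let $Q$ be a cell. If $f$ is a polynomial of degree less than $\beta$ plus a function of $\beta$-Hölder norm at most $N$, then for $x,x'\in Q$,
$$|f(x)-f(x')|\le C\big(\sup_Q|f|+Ne\big)(|x-x'|/h)^\kappa.$$

*Proof.* On the unit cube, equivalence of norms bounds a polynomial and its gradient by its mean absolute value. Rescaling and taking $M$ large gives (a), and hence the first part of (b).

For the second part, use ${\rm av}|f|={\rm av}f+2\,{\rm av}f_-$ in the first case. In the second case, apply the first part to $-f$ as well.

Part (c) is immediate for $\beta\le1$. For $\beta>1$, the Taylor remainder has size at most $CNe$ and gradient at most $CNe/h$. Apply the gradient bound to the polynomial part. ∎

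#### A.2 Observations near the edges

Split the sample into two halves. For a cell $Q$, let $\tau_Q$ be the least $\tau$ such that every piece contains a first-half observation with $D^-\le\tau$. When $a=b$, also require one with $D^+\le\tau$. By (3),
$$\mathbb P(\tau_Q>ze)\le C\exp(-cz^a),\qquad 0<z\le1/e.$$
So all $\tau_Q\le1$ outside a negligible event, and
$$Z_Q=1+\min(\tau_Q,1)/e$$
has bounded moments of every order.

The second half provides *probes*:

- If $r\ge e$, a probe is an observation $i$, with depth $\Delta=D_i^+$.
- If $r<e$, a probe is an ordered pair $i\ne j$ in one site, with depth $\Delta=D_i^++D_j^-$.

A probe is located at $X_i$, and $Q$ denotes its cell. For a window $W$ and a fixed $C_1\ge1$, define
$$U_W=\max_{B\text{ piece of }W}\ \min_{\text{probes in }B}(\Delta+rZ_Q),\qquad O_W=\max_{\text{probes in }W}(C_1rZ_Q-\Delta)_+.$$

**Lemma 5.** After a negligible event is discarded, $\mathbb EU_W+\mathbb EO_W\le Cr$ for every window.

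*Proof.* Condition on the first half. By (3), (4) and the upper tail bounds, the expected number of probes in $Q$ with depth at most $zr$ is at most $Cz^{a+b}(h/H)^d$, for $z\ge1$. Bounding the maximum by a sum gives
$$\mathbb EO_W\le Cr(h/H)^d\sum_{Q\subset W}\mathbb EZ_Q^{1+a+b}\le Cr.$$

Now fix a piece $B$, and let $\bar Z$ be the mean of $Z_Q$ over its cells. At least half of them have $Z_Q\le2\bar Z$. Let $\Delta_B$ be the least depth of a probe in these cells.

If $r\ge e$, then (3) gives $\mathbb P(\Delta_B>zr)\le\exp(-cz^b)$ for $1\le z\le1/r$.

If $r<e$, the second half contains, outside a negligible event, two independent Poisson samples of mean size $n/8$. Let $1\le z\le e/r$. Consider the event that a site contains a point of the first sample with $D^+\le zr$ and a point of the second with $D^-\le r$. Its probability is at least
$$c\,\big(n\delta^d(zr)^b\big)\big(n\delta^dr^a\big),$$
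because both factors are bounded. These events are independent across the $\asymp(H/\delta)^d$ available sites. By (4), none occurs with probability at most $\exp(-cz^b)$. If one occurs, then $\Delta_B\le2zr$.

In both cases the range of $z$ reaches a power of $n$, beyond which the event is negligible. Integrating gives $\mathbb E(\Delta_B+2r\bar Z)\le Cr$. Sum over the $M^d$ pieces. ∎

#### A.3 Upper bounds in Theorem 1

Both steps use the local polynomial frontier estimator of Hall et al. (1998).

**Step 1: the lower edge.** On each cell, let $\widetilde l$ have the largest integral among polynomials of degree less than $\beta$ with $\widetilde l(X_i)\le R_i$ on the first half.

A Taylor polynomial of $l$, lowered by $Ce$, is feasible. Hence ${\rm av}_Q(l-\widetilde l)\le Ce$. Also, $l-\widetilde l\ge-\tau_Q$ somewhere in each piece. Lemma 4(b) shows that the maximum is attained and that
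$$\sup_Q|l-\widetilde l|\le CeZ_Q.\tag{5}$$

**Step 2: the width.** Put $R_i'=R_i-\widetilde l(X_i)$. Give each probe the value $K=R_i'$ if $r\ge e$, and $K=R_i'-R_j'$ otherwise. By (5), and by Lemma 4(c) in the second case,
$$|K-w(X_i)+\Delta|\le C_1rZ_Q.$$

On each window, let $\widetilde w$ have the least integral among polynomials of degree less than $\gamma$ that lie above all probe values. Use constants if $\gamma=\infty$.

A Taylor polynomial of $w$, raised by $Cr+O_W$, is feasible. Moreover, $\widetilde w-w\ge-C_1U_W$ somewhere in each piece. Lemma 4(b) gives
$$\sup_W|\widetilde w-w|\le C(r+O_W+U_W).$$

Set a fit to zero if its problem has no solution, and truncate both fits to $[-2L,2L]$. By Lemma 5 and (5), $\widetilde w$ has risk $O(r)$, and $[\widetilde l,\widetilde l+\widetilde w]$ has risk $O(e+r)$. ∎

#### A.4 Proof of Theorem 2

Here $a=b$, so $r/e\to0$. We first prove an inequality for *every* pair that covers the sample. Put
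$$v=\widehat w-w,\qquad g=\widehat\mu-\mu-v/2,\qquad N=1+\|\widehat\mu\|_\beta+\|\widehat w\|_\gamma.$$
Then $\|g\|_\beta+\|v\|_\gamma\le CN$. The coverage constraints read
$$g(X_i)\le D_i^-,\qquad g(X_i)+v(X_i)\ge-D_i^+.\tag{6}$$

Let $m_W=\sup_W|v|$. For a cell $Q\subset W$, (6) and Lemma 4(b) give
$$\sup_Q|g|\le C(eZ_Q+Ne+m_W).\tag{7}$$
For a probe $(i,j)$ in $Q$, combine (6), (7) and Lemma 4(c):
$$v(X_i)\ge-\Delta-|g(X_i)-g(X_j)|\ge-\Delta-C\big(rZ_Q+Nr+(r/e)m_W\big).$$
Lemma 4(a) gives $m_W\le C({\rm av}_W|v|+Nr)$. Choose the best probe in each piece and apply Lemma 4(b). Since $r/e\to0$,
$$\sup_Wv_-\le C(U_W+Nr)+2\eta\,{\rm av}_W|v|.\tag{8}$$

Outside a negligible event, each piece of each window has empirical mass between $c_0/2$ and $2/c_0$ times its volume. Lemma 4(a) therefore gives
$$P_n|v|\ge\tfrac{c_0}4\|v\|_{L^1}-CNr.$$
Let $\bar U$ be the mean of the $U_W$. By (8) and the choice of $\eta$,
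$$P_n|v|=P_nv+2P_nv_-\le P_nv+C(\bar U+Nr)+\tfrac{c_0}8\|v\|_{L^1}.$$
Consequently
$$\tfrac{c_0}8\|v\|_{L^1}\le P_nv+C_2(\bar U+Nr),\tag{9}$$
where $C_2$ depends only on $\mathcal P$, and $\mathbb E\bar U\le Cr$.

There is a feasible comparison pair with both norms at most $\Lambda_0$ and empirical mean width at most $P_nw+r$. Without the kSoS restriction, take the oracle. With the restriction, extend and mollify $\mu$ and $w$, then add a small constant to the width so that the new band strictly contains the oracle band. The resulting $f_{\rm low}$ and $f_{\rm up}$ are smooth and positive, so they are squares of smooth functions.

For the hard penalty, $N\le C$ and $P_nv\le2r$. Thus (9) gives the width bound.

For the soft penalty, comparison gives $P_nv+\lambda(N-1)\le2\lambda\Lambda_0+2r$. If $\lambda_0\ge2C_2$, then (9) yields
$$\tfrac{c_0}8\|v\|_{L^1}+C_2rN\le C(\bar U+r).$$
This proves the width bound and $\mathbb EN\le C$.

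In both cases, integrating (7) gives the bound on the center. Finally, $N\le C/r$ always holds, because $P_n\widehat w\ge0$. The discarded events therefore do not affect the rates. ∎

### B. Lower bounds

We use Assouad's lemma (Tsybakov 2009) in the following form. Consider experiments indexed by $\{0,1\}^k$, with total variation at most $1/2$ between neighbors. Suppose the loss is a sum of $k$ nonnegative terms, the $j$th depending on the index only through its $j$th bit. If the two possible values of each term sum to at least $\varepsilon$, then the maximal risk is at least $k\varepsilon/4$.

#### B.1 Smooth product densities

Fix an integer $J>\nu$. Let $\varphi$ be the density on $(1,2)$ proportional to $\exp\{-1/((z-1)(2-z))\}$. Let $\Psi$ consist of the densities $\varphi(1+q)$, where $q$ is a polynomial of degree less than $J$ with $|q|\le1/2$ on $[1,2]$.

**Lemma 6.** Let $p_y(z)=\prod_{i=1}^k\psi_i(z_i-yv_i)$ with $\psi_i\in\Psi$. For $1\le j\le J$,
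$$\int|\partial_y^jp_y(z)|\,dz\le C\|v\|_{\ell^2}^j,$$
with $C$ independent of $k$ and $y$.

*Proof.* By translation take $y=0$. Let $\zeta_i\sim\psi_i$ be independent, and put
$$\Sigma_m=\sum_i(-v_i)^m(\log\psi_i)^{(m)}(\zeta_i).$$
Each logarithmic derivative is bounded by a fixed negative power of the distance to $\{1,2\}$. It therefore has uniformly bounded moments of every order.

The summands of $\Sigma_1$ are centered, so the Marcinkiewicz–Zygmund inequality bounds its $L^{2J}$ norm by $C\|v\|_{\ell^2}$. For $m\ge2$, the triangle inequality bounds the $L^{2J}$ norm of $\Sigma_m$ by $C\sum|v_i|^m\le C\|v\|_{\ell^2}^m$.

On the support, $\partial_y^jp_y/p_y$ is a fixed linear combination of products $\Sigma_{m_1}\cdots\Sigma_{m_s}$ with $m_1+\dots+m_s=j$. Apply Hölder's inequality. ∎

#### B.2 Noise laws with different endpoints

Let $r=\theta r_n$, where $\theta\in(0,1)$ will be chosen later. The constants below do not depend on $\theta$. Take functions $g$ and $s$ with $|g|\le e$ and $0\le s\le r/2$. Put $T=1$ if $a<2$, and $T=2(e+r)$ otherwise.

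Generate one observation as follows.

1. Draw $X$ uniformly and a fair sign $\sigma$. Draw a scale $t\in(0,1]$ with distribution function $t^a$ if $\sigma=-1$, and $t^b$ if $\sigma=1$.
2. Call the observation *special* if $t\le r$ and either $\sigma=1$ or $a=b$.
3. If it is not special, put $D=t\zeta$ with $\zeta\sim\varphi$.
4. If it is special, then with probability $\pi$ put $D=s(X)+t\zeta$ with $\zeta\sim\varphi$. Otherwise reset $t=r$, and put $D=t\zeta$ with $\zeta\sim\psi_{s(X)}$.
5. Output $R=\sigma(2-D)+g(X)\mathbf 1\{t\le T\}$.

We choose $\psi_s=\varphi(1+q_s)$ so that, for a special observation, **the moments of $D$ of order less than $J$ do not depend on $s$**.

To do this, let $U$ be $t\zeta/r$ in the first branch of step 4. It lies in $[0,2]$. We require
$$(1-\pi)\int z^jq_s(z)\varphi(z)\,dz=-\pi\,\mathbb E\big[(s/r+U)^j-U^j\big],\qquad 0\le j<J.$$
The moment matrix of $\varphi$ is invertible, so the solution has coefficients $O(\pi)$. The equation for $j=0$ makes $\psi_s$ integrate to one. Fix a constant $\pi>0$ small enough that $\psi_s\in\Psi$ for all $s$.

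The oracle edges are
$$u=g+2-s,\qquad l=g-2+s\,\mathbf 1\{a=b\}.$$
Indeed, in every case the distance from $R$ to the edge on side $\sigma$ lies in $[t/2,3t]$, where $t$ is the final scale. Its distance to the other edge exceeds one. The distribution function of the final scale lies between $\pi$ times the original one and the original one.

The tail conditions of Assumption 1 thus hold for small $c_0$. If $\|g\|_\beta$ and $\|s\|_\gamma$ are bounded, so are $\|\mu\|_\beta$ and $\|w\|_\gamma$. Multiplying $R$ by a constant brings these norms below $L$, after a further reduction of $c_0$ if necessary. (For small $L$, the threshold on $c_0$ in Theorem 1 therefore also depends on $L$ and $\gamma$.)

If $a=b<2$, the noise $R-g(X)$ is conditionally symmetric. If $s$ is also constant, it is independent of $X$.

#### B.3 A random center

Put $\beta'=\beta$ if $\beta<1$, and $\beta'=\beta+1$ otherwise. Let $A$ be a large fixed integer. For a dyadic cube $Q$ of side $2^{-k}h$ and center $x_Q$, write $y_Q=(x-x_Q)/(2^{-k}h)$. Define
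$$g(x)=c_1e\sum_{k\ge0}2^{-k\beta'}\sum_Q\sum_{|\alpha|\le A}\xi_{Q,\alpha}\,\chi(y_Q)\,y_Q^\alpha,\tag{10}$$
where the $\xi_{Q,\alpha}$ are independent with density $\varphi$.

The supports at each level have bounded overlap. For small $c_1$, every realization satisfies $|g|\le e$ and $\|g\|_\beta\le1$. For $\beta\ge1$, this follows by summing the norms of the levels. For $\beta<1$, use
$$\sum_k(2^{-k}h)^\beta\min\{1,|x-x'|/(2^{-k}h)\}\le C|x-x'|^\beta.$$

Suppose $r\le e$ and fix $x_0$. For the other observations $i=2,\dots,n$, put $x_i=(X_i-x_0)/h$. Put $\tau_i=t_i/e$ if $t_i\le T$, and $\tau_i=\infty$ otherwise. These pairs are independent, and (3) gives
$$\mathbb P(|x_i|\le\rho,\ \tau_i\le\tau)\le C\rho^d\tau^a/n\qquad(\rho,\tau>0).\tag{11}$$

Consider functions $V=\chi(y_Q)p(y_Q)$ with $V(x_0)=1$. Here $Q$ is the level-$k$ cube containing $x_0$, and $p$ has degree at most $A$. Let $\|p\|$ be the Euclidean norm of its coefficients. Define
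$$\mathcal E(V)^2=\big(2^{k\beta'}\|p\|\big)^2+\sum_{i\ge2}\frac{V(X_i)^2}{\tau_i^2},\qquad \mathcal E=\inf_V\mathcal E(V).$$
This is the cost of moving $g(x_0)$ without changing the other observations.

**Lemma 7.** For $A$ large enough, $\mathbb P(\mathcal E>z)\le Cz^{-\nu}$ for all $z\ge1$, uniformly in $x_0$.

*Proof.* Put
$$S_k=\sum_{i\ge2}\mathbf 1\{|x_i|\le2^{1-k}\}\min(1,\tau_i^{-2}).$$
Then $\mathbb ES_k\le C2^{-kd}$. For $a<2$, integrate (11). For $a\ge2$, use that every finite $\tau_i$ is at most $4$. The summands lie in $[0,1]$, so Chernoff's bound gives
$$\mathbb P(S_k\ge A)\le(3\,\mathbb ES_k/A)^A\le C2^{-kdA}.\tag{12}$$

**Case $\beta<1$.** Take $p=1$ and a level with $2^{k\beta}\asymp z$. Suppose that $S_k<A$ and that no point with $|x_i|\le2^{1-k}$ has $\tau_i\le1/z$. Then $\mathcal E^2\le Cz^2+z^2S_k\le Cz^2$. By (11) and (12), these conditions fail with probability at most
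$$Cz^{-dA/\beta}+Cz^{-d/\beta-a}\le Cz^{-\nu}.$$

**Case $\beta\ge1$.** Now $\nu=a+d$. We make $V$ vanish at a few informative points, treating the most informative one separately.

Let $\rho_i=\max(|x_i|,\tau_i)$, let $j$ minimize $\rho_i$, and put $\rho=\min(1,\rho_j)$. For each $i$, choose an affine function $\ell_i$, depending on a largest coordinate of $x_i$, with
$$\ell_i(0)=1,\qquad \ell_i(x_i)=0,\qquad |\ell_i(x)|\le1+|x|/|x_i|.$$
Put $\ell=\ell_j$ if $|x_j|\ge\tau_j$, and $\ell=1$ otherwise. Its slope is at most $1/\rho$.

Let $k$ be the first level at which $S_k$, with the term $j$ omitted, is less than $A$. The set
$$I=\{i\ne j:\ |x_i|\le2^{1-k},\ \tau_i\le1\}$$
has fewer than $A$ elements. In the variable $(x-x_0)/h$, take
$$p=\ell\prod_{i\in I:\ \tau_i<|x_i|^2}\ell_i.$$
Define
$$\Gamma_i=\max\{1,\ \min(1/|x_i|,\ |x_i|/\tau_i)\},\qquad \Pi=\prod_{i\ne j}\Gamma_i.$$
Each factor $\ell_i$ in the product has slope at most $\Gamma_i$. Hence $\|p\|+\sup|V|\le C\Pi/\rho$.

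We bound the remaining terms of $\mathcal E(V)^2$.

- The indices $i\ne j$ outside $I$ contribute at most $A(C\Pi/\rho)^2$, by the choice of $k$.
- The index $j$ contributes zero if $\ell=\ell_j$. Otherwise $\tau_j\ge\rho$ and $|V|\le C\Pi$, so it contributes at most $(C\Pi/\rho)^2$.
- An index $i\in I$ with $\tau_i<|x_i|^2$ contributes zero.
- For any other $i\in I$, we have $\rho_i/\tau_i=\Gamma_i$ and $|\ell(x_i)|\le2\rho_i/\rho$. The other factors have product at most $C\Pi/\Gamma_i$. Thus $|V(X_i)|/\tau_i\le C\Pi/\rho$.

It follows that $\mathcal E\le\Xi_j/\rho$, where $\Xi_j=C2^{k\beta'}\Pi$.

For each fixed index $j$, the variable $\Xi_j$ is independent of observation $j$. It is also bounded by the variable $\Xi$ defined with no index omitted. By (11), for $z\ge1$,
$$\mathbb P(\Gamma_i>z)\le\mathbb P(|x_i|<z^{-1},\ \tau_i<z^{-2})\le Cz^{-d-2a}/n.$$
With $q=d+3a/2>\nu$, independence gives $\mathbb E\prod_i\Gamma_i^q\le(1+C/n)^n\le C$. By (12), $2^{k\beta'}$ has a bounded moment of any prescribed order when $A$ is large. Hölder's inequality gives $\mathbb E\,\Xi^\nu\le C$.

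Finally, apply (11) conditionally on $\Xi_j$:
$$\mathbb P(\mathcal E>z)\le\mathbb P(\Xi>z)+\sum_j\mathbb P(\rho_j<\Xi_j/z)\le Cz^{-\nu}+\frac Cn\sum_jz^{-\nu}\,\mathbb E\,\Xi_j^\nu\le Cz^{-\nu}.\qquad∎$$

#### B.4 Lower bound for the width

Let $\overline P_s$ be the law of the sample of Section B.2, averaged over the prior (10).

**Lemma 8.** If $s$ and $s'$ differ only on one window, then
$${\rm TV}(\overline P_s,\overline P_{s'})\le CnH^dr^b\min(1,r/e)^\nu.$$

*Proof.* Replace $s$ by $s'$ in one observation at a time, and relabel that observation as the first. The replacement has no effect unless it is special and lies in the window. This event has probability at most $H^dr^b$, which proves the claim if $r\ge e$.

Suppose $r<e$. Condition on this event, on $X_1=x_0$ and on $\sigma_1$. Condition also on the locations, signs, final scales and branches of the other observations. Then
$$R_1=\sigma_1(2-D_1)+g(x_0),\qquad R_i=c_i-\sigma_it_i\zeta_i+g(X_i)\mathbf 1\{t_i\le T\}\quad(i\ge2).$$
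Here the $c_i$ are fixed. The variables $D_1$, $\zeta_i$ and $\xi_{Q,\alpha}$ are independent, and the last two families have densities in $\Psi$.

For measurable $F$ with values in $[0,1]$, put
$$G(y)=\mathbb E\,F\big(2\sigma_1+g(x_0)+y,R_2,\dots,R_n\big).$$
Take a function $V$ as in Section B.3. Shift the coefficients in (10) so that $g$ becomes $g+yV$. For each $i\ge2$ with $t_i\le T$, also shift $\zeta_i$ by $y\sigma_iV(X_i)/t_i$.

These shifts add $y$ to $g(x_0)$ and leave $R_2,\dots,R_n$ unchanged. They translate finitely many independent variables by $yv$, where $\|v\|_{\ell^2}\le C\mathcal E(V)/e$. After the other variables are integrated out, $G(y)$ is therefore the integral of a fixed function with values in $[0,1]$ against $p_y$. Lemma 6 and an infimum over $V$ give
$$\sup_y|G^{(J)}(y)|\le C(\mathcal E/e)^J.$$

The two laws of $D_1$ are supported in $[0,3r]$ and have equal moments of order less than $J$. By Taylor's formula, the two values of $\mathbb EG(-\sigma_1D_1)$ differ by at most
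$$C\min\{1,(r\mathcal E/e)^J\}.$$
This bounds the conditional total variation. Since $J>\nu$, Lemma 7 bounds its expectation by $C(r/e)^\nu$. Summing the $n$ replacements proves the lemma. ∎

Take
$$s_\omega=\frac r2\sum_W\omega_W\chi_W,\qquad \omega_W\in\{0,1\},$$
with $\chi_W\equiv1$ if $\gamma=\infty$. These functions have bounded $\gamma$-Hölder norm.

By Lemma 8 and (3), neighboring experiments have total variation at most $C\theta^b$. Choose $\theta$ so that this is at most $1/2$.

The width depends on $\omega$ but not on $g$. Changing one of the $H^{-d}$ bits changes the width by at least $crH^d$ in $L^1$, on the corresponding window. Assouad's lemma gives a Bayes risk of at least $c\theta r_n$. This proves the lower bound for the width.

#### B.5 Lower bound for the band

We prove that every estimator satisfies
$$\sup_{\mathcal P}\mathbb E\int\min(|\widehat\mu-\mu|,e)\ge ce.\tag{13}$$

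Use Section B.2 with $s=0$ and no special observations. Take $g_\omega=\theta e\sum_Q\omega_Q\chi_Q$, where $Q$ ranges over cells. Set $T=1$ if $a<2$, and $T=2\theta e$ otherwise. Assumption 1 holds as before.

Compare two neighbors that differ on $Q$, conditionally on all locations, signs and scales. With probability at least $1-C\theta^a$, no observation in $Q$ has $t_i\le2\theta e$.

If $a\ge2$, the conditional laws coincide on this event. If $a<2$, Lemma 6 with $j=1$ bounds their total variation by a constant times the square root of
$$\sum_i\mathbf 1\{X_i\in Q,\ t_i>2\theta e\}(\theta e/t_i)^2.$$
This sum has expectation at most $Cnh^d(\theta e)^a\le C\theta^a$. For small $\theta$, Assouad's lemma gives (13).

The band loss is at least $\max(\|\widehat w-w\|_{L^1},\,2\|\widehat\mu-\mu\|_{L^1})$. Together with Sections A.3 and B.4, this proves Theorem 1. ∎

### C. Proof of Theorem 3

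Write $v=\widehat w-w$.

**Symmetric bands.** By (13), there are a law in $\mathcal P$ and a constant $c'>0$ such that $E=\{|\widehat\mu-\mu|\ge c'e\}$ has expected volume at least $c'$. The windows in which $E$ occupies a fraction at least $c'/2$ then have expected total volume at least $c'/2$.

Fix such a window, conditionally on $\widehat\mu$. Since $nH^de^a\to\infty$, with probability tending to one it contains an observation in $E$ within $c'e/2$ of the edge farther from $\widehat\mu$. Covering this observation forces $v(X_i)\ge c'e$.

Lemma 4(a) gives ${\rm av}_W|v|\ge ce-Cr_n\gtrsim e$. Sum over these windows.

**Fully asymmetric bands.** Use dyadic cubes of side $h_+\asymp n^{-1/(b\beta+d)}$, and put $e_+=h_+^\beta$. Subtract $ce_+\chi_Q$ from $u$ in every cube that contains no observation with $D^+\le e_+$. For small $c$, the resulting function is feasible.

A given observation lies in the middle part of such a cube with probability at least $c(1-C/n)^{n-1}\gtrsim1$. The true lower edge is also feasible. Hence $\mathbb EP_nv\le-ce_+$.

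Apply Lemma 4(a) on cubes of side $\theta h_+$, with $\theta$ a small dyadic constant. Outside a negligible event,
$$P_n|v|\le C\|v\|_{L^1}+C\theta^\beta e_+,$$
where $C$ does not depend on $\theta$. Taking $\theta$ small gives the claim.

**Center in an RKHS ball.** Let $\mathcal N$ contain the observations within $2\theta e$ of either edge, where $0<\theta<1$. The upper tail bound implies that $w$ is bounded below, so no observation is close to both edges.

For $i\in\mathcal N$, let $\sigma_i$ indicate its side, and put
$$\rho_i=\tfrac12\min\Big(h,\ \min_{j\in\mathcal N\setminus\{i\}}|X_i-X_j|\Big),\qquad g=\theta e\sum_{i\in\mathcal N}\sigma_i\,\chi\Big(\frac{\cdot-X_i}{\rho_i}\Big).$$
The bumps have disjoint interiors, so $|g|\le\theta e$ and $g(X_i)=\sigma_i\theta e$ on $\mathcal N$. Thus the band with center $g$ and width $w-2\theta e$ covers the sample.

Given observation $i$, (3) gives $\mathbb P(\rho_i\le zh)\le Cz^d$. Since $2\beta-d<d$,
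$$\mathbb E\|g\|_{H^\beta}^2\le C\theta^2e^2\,\mathbb E\sum_{i\in\mathcal N}\rho_i^{\,d-2\beta}\le C\theta^2e^2\,ne^a\,h^{d-2\beta}\le C\theta^2.$$

For small $\theta$, this band is feasible with probability at least $1/2$. On that event, $P_nv\le-\theta e$. Lemma 4(a) on windows gives $P_n|v|\le C(\|v\|_{L^1}+r_n)$ outside a negligible event. Since $r_n=o(e)$, the result follows. ∎
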